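# The Fewest Signed Angles That Fix Some Realization of a Rigid Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—A planar shape on $n$ points has $2n-4$ degrees of freedom, and a generic framework needs that many signed angles to fix it. A designed formation need not be generic. This paper asks how few signed angles can fix some realization of a given rigid graph with $n\ge4$ vertices. When angles between arbitrary pairs of edges are admitted and uniqueness is local, we give a complete answer. The number is $2n-4$ for Laman graphs. Otherwise it is half the size of the smallest redundantly rigid spanning multigraph, rounded up. In particular, $n-1$ angles suffice exactly when the graph has a spanning rigidity circuit. When each angle is measured at a vertex and uniqueness is global, the formula remains a lower bound. In that setting, we show that only Laman graphs always need $2n-4$ angles, that regular wheels need only $n-1$, and that deciding whether $n-1$ suffice for some realization is NP-hard. Consequences for network localization and local formation stabilization are also given.

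## I. Introduction

Rigidity theories based on bearings [1] and angles [2]–[4] describe when local measurements determine the shape of a network. Signed angles are attractive for localization and formation control because they require no common coordinate frame. Since each angle has a sensing cost, one would like to use as few as possible.

Huang and Jing [5] showed that the minimally signed angle rigid graphs are the Laman graphs. For an infinitesimally signed angle rigid (ISAR) framework, they call a set of angles that fixes the shape a global angle index set (GAIS). They construct a GAIS of size $2n-4$ for every ISAR framework and characterize the minimal GAISs of Laman frameworks. Graphical conditions for unsigned angles were later obtained in [6]. In this approach, edges outside a Laman subgraph are discarded. It is natural to ask whether those edges can instead be used to save measurements.

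Special configurations are known to defeat the count of degrees of freedom. Borisov, Dickinson and Hastings [7] proved that some $n$-gons are determined up to congruence by $n$ distance and angle measurements, and that fewer never suffice. The universal lower bound $n-1$ below is therefore essentially theirs. The Brocard inequality of Dmitriev and Dynkin [8], [9] singles out the regular polygon and its center, among convex polygons with an interior point, by one angle per corner. Dewar et al. [4] found a framework on $K_4$ that is globally but not infinitesimally angle rigid, using $2n-4=4$ angles. None of these works determines the possible saving on a prescribed graph.

In this paper, we minimize the number of angles over all realizations of a given graph. The contributions are as follows. (i) For local determination by angles between arbitrary edges, the minimum is found for every rigid graph; see Theorem 1. The main tool is a vertex addition that places the new vertex far away and costs one angle instead of two. (ii) For GAISs, wheels attain $n-1$, and every rigid graph other than a Laman graph permits a saving; see Theorems 2–3. (iii) Recognizing the graphs that attain $n-1$ is NP-hard in both settings; see Theorem 4. (iv) The angle sets constructed for Theorems 1–3 support locally exponential formation stabilization; see Theorem 5.

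Section II introduces the definitions. Sections III and IV treat local and global determination, respectively. Section V gives the applications, and Section VI concludes. The longer proofs are in Section VII.

Notations: We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i=\sqrt{-1}$. Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple graph with $n\ge4$ vertices. Multigraphs have no loops. A *configuration* $p\in\mathbb C^n$ has pairwise distinct points, and its *shape* is its class under the maps $z\mapsto az+b$, $a\ne0$. The direction of an oriented edge $e=(j,k)$ is $\theta_e=\arg(p_k-p_j)$, and $\alpha_{ijk}=\theta_{(j,k)}-\theta_{(j,i)}$. Angles are taken modulo $2\pi$ and are lifted to real numbers in local arguments.

## II. Preliminaries

### A. Rigid Graphs and Circuits

We use standard facts about the planar rigidity matroid [10]. An edge set is independent if it has at most $2|S|-3$ edges inside each vertex set $S$ with $|S|\ge2$. A multigraph on $n$ vertices is *rigid* if its rank is $2n-3$, that is, if it has a Laman spanning subgraph. The rank of a set of differentials $d\theta_e$ is at most the matroid rank, with equality at generic configurations [1].

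A *circuit* is a minimal dependent multigraph. A circuit on $c$ vertices has $2c-2$ edges. It is either a doubled edge or a simple graph of minimum degree three. A *bridge* is an edge in no circuit. A rigid multigraph without bridges is *redundantly rigid*.

A multigraph with at least two edges and no isolated vertex is *M-connected* if every two edges lie in a common circuit. Such multigraphs are rigid, and the union of two that share an edge is M-connected. The edges of a multigraph without bridges split into maximal M-connected subgraphs, its *M-components*, and the rank is additive over them.

For a rigid graph $\mathcal G$, let
$$\rho(\mathcal G)=\min_{\mathcal H}\big(|\mathcal E(\mathcal H)|+b(\mathcal H)\big),\tag{1}$$
where $\mathcal H$ ranges over the rigid spanning subgraphs and $b(\mathcal H)$ counts the bridges of $\mathcal H$. Doubling the bridges shows that $\rho(\mathcal G)$ is the least number of edges of a redundantly rigid spanning multigraph formed from edges of $\mathcal G$.

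### B. Angle Index Sets

**Definition 1.** An *extended angle index set* (EAIS) is a set $\mathcal T$ of pairs of distinct edges. A pair $t=\{e,f\}$ indexes the angle $\alpha_t=\theta_e-\theta_f$, for a fixed order and orientation, and $\alpha_{\mathcal T}=(\alpha_t)_{t\in\mathcal T}$. If the edges of each pair share a vertex, $\mathcal T$ is an *angle index set* (AIS).

AISs are the objects of [5], while arbitrary pairs are admitted in [4], [7]. The *support* of $\mathcal T$ is the graph on $\mathcal V$ formed by the edges occurring in $\mathcal T$. The *angle index graph* has these edges as vertices and the pairs of $\mathcal T$ as edges.

**Definition 2.** $\mathcal T$ *fixes $p$ globally* if every configuration $q$ with $\alpha_{\mathcal T}(q)=\alpha_{\mathcal T}(p)$ has the shape of $p$. It *fixes $p$ locally* if this holds for all $q$ near $p$. For a rigid graph $\mathcal G$:

- $\lambda(\mathcal G)$ is the least size of an EAIS that fixes some configuration locally;
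- $\mu(\mathcal G)$ is the least size of an AIS that fixes some configuration globally.

By [5, Theorem 3], a framework is ISAR exactly when all its signed angles together fix it globally. Thus $\mu(\mathcal G)$ is the least size of a GAIS over all ISAR frameworks $(\mathcal G,p)$. The construction in [5] gives $\lambda(\mathcal G)\le\mu(\mathcal G)\le2n-4$.

### C. Stable Angle Index Sets

We adapt the prestress stability of Connelly and Whiteley [11]. Derivatives are taken on the manifold of shapes.

**Definition 3.** $\mathcal T$ is *stable* at $p$ with *stress* $\omega\in\mathbb R^{\mathcal T}$ if $\omega^\top\alpha_{\mathcal T}$ is critical at $p$ and its Hessian is positive definite on $\ker d\alpha_{\mathcal T}(p)$.

**Lemma 1.** (i) If $\mathcal T$ is stable at $p$ with stress $\omega$, then for large $\kappa$ the energy
$$\Psi(q)=\omega^\top\big(\alpha_{\mathcal T}(q)-\alpha_{\mathcal T}(p)\big)+\kappa\|\alpha_{\mathcal T}(q)-\alpha_{\mathcal T}(p)\|^2\tag{2}$$
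has a nondegenerate local minimum at $p$. In particular, $\mathcal T$ fixes $p$ locally.

(ii) Let $\beta$ be a possibly empty list of angles of $\mathcal T$ with independent differentials at $p$, and let $U$ be smooth. Suppose that the restriction of $U\circ\alpha_{\mathcal T}$ to $\{\beta=\beta(p)\}$ has a nondegenerate local minimum at $p$. Then $\mathcal T$ is stable at $p$, with stress $\nabla U$ plus the Lagrange multipliers on $\beta$.

*Proof:* (i) The term with $\kappa$ adds $2\kappa\,d\alpha_{\mathcal T}^\top d\alpha_{\mathcal T}$ to a form that is positive definite on $\ker d\alpha_{\mathcal T}$.

(ii) Let $\nu$ be the multipliers. The function $U\circ\alpha_{\mathcal T}+\nu^\top\beta$ is critical at $p$, and its Hessian is positive definite on $\ker d\beta$. On the subspace $\ker d\alpha_{\mathcal T}$, this Hessian equals that of $\omega^\top\alpha_{\mathcal T}$ for the stated stress $\omega$. ∎

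## III. Minimum Angle Sets for Local Shape Determination

In this section, we prove the main result.

**Theorem 1.** For every rigid graph $\mathcal G$ with $n\ge4$,
$$\lambda(\mathcal G)=\begin{cases}2n-4&\text{if $\mathcal G$ is a Laman graph},\\ \lceil\rho(\mathcal G)/2\rceil&\text{otherwise.}\end{cases}$$

In (1), a Laman subgraph has value $4n-6$. A Laman subgraph plus an edge that closes a circuit on $c\ge4$ vertices has value $2(2n-c-1)$. Every other $\mathcal H$ has more than $2n-2$ edges. Hence $\rho(\mathcal G)/2\le2n-5$ when $\mathcal G$ is not a Laman graph, and Theorem 1 has the following consequence.

**Corollary 1.** Let $\mathcal G$ be rigid. Then $\lambda(\mathcal G)\ge n-1$, with equality if and only if $\mathcal G$ has a spanning circuit. If $\mathcal G$ is a Laman graph plus one edge and its circuit has $c$ vertices, then $\lambda(\mathcal G)=(2n-4)-(c-3)$.

**Example 1.** For $m\ge4$, the graph $K_{3,m}$ is redundantly rigid. In any $\mathcal H$, each of the $m$ vertices in the larger part carries three edges or two bridges. Thus $\lambda(K_{3,m})=\lceil3m/2\rceil$, compared with the generic count $2m+2$.

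### A. The Lower Bound

**Lemma 2.** If an EAIS $\mathcal T$ of $\mathcal G$ fixes some $p$ locally, then $|\mathcal T|\ge\min\{2n-4,\rho(\mathcal G)/2\}$.

*Proof:* Take $\mathcal T$ of least size and, subject to this, with the fewest edges in its support $\mathcal H$.

If a motion $v$ satisfies $d\theta_e(v)=0$ for all edges of $\mathcal H$, then $p+\tau v$ has the same edge directions as $p$ for small $\tau$. So $v$ is a combination of translations and scaling. Hence $\mathcal H$ is rigid, and the directions of some $2n-3$ of its edges are local coordinates on configurations modulo translations and positive scalings.

These edges form a basis of the matroid, so they include all bridges. For a bridge $g$, the graph $\mathcal H-g$ has rank $2n-4$. Therefore no other edge direction of $\mathcal H$ depends on the coordinate $\theta_g$.

Suppose a component of the angle index graph consists of bridges and is not the whole graph. Adding a small constant to its coordinates changes the shape but preserves $\alpha_{\mathcal T}$, which is impossible. If $\mathcal H$ is a Laman graph, the angle index graph is thus connected, and $|\mathcal T|\ge2n-4$. Otherwise every component contains a non-bridge. We claim that it contains two.

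Suppose that $e$ is the only non-bridge in a component $\mathcal A$, and choose another non-bridge $f$. Form $\mathcal T'$ by replacing the pairs in $\mathcal A$ with the pairs $\{g,f\}$, $g\in\mathcal A\setminus\{e\}$. Then $|\mathcal T'|\le|\mathcal T|$, and the support of $\mathcal T'$ is $\mathcal H-e$.

Let $q$ be near $p$ with the same $\mathcal T'$-angles, rotated so that $\theta_f(q)=\theta_f(p)$. Add $\delta=\theta_e(q)-\theta_e(p)$ to the coordinates indexed by $\mathcal A\setminus\{e\}$. The resulting $q'$ has the same $\mathcal T$-angles as $p$, and hence the same shape. As $\theta_f(q')=\theta_f(p)$ and $\theta_e(q')=\theta_e(q)$, we get $\delta=0$. So $\mathcal T'$ fixes $p$ locally, contradicting the choice of $\mathcal T$.

There are consequently at most $(|\mathcal E(\mathcal H)|-b(\mathcal H))/2$ components, and $|\mathcal T|\ge(|\mathcal E(\mathcal H)|+b(\mathcal H))/2$. ∎

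### B. Stable Pairings of the Edges

To attain the bound, we use every edge of a redundantly rigid multigraph in exactly one angle. Its M-components are first treated as separate objects.

A *system* is a disjoint union of multigraphs, called *pieces*, each with at least two vertices. A *state* is a configuration of each piece, modulo translations and positive scalings of individual pieces and a common rotation of all pieces. If the pieces have $n_i$ vertices, the states form a manifold of dimension $\sum_i(2n_i-3)-1$. The angle between any two edges is a function of the state, and Definition 3 and Lemma 1 apply unchanged. Two parallel edges may be paired; their angle is constant.

We consider three operations.

1. A *1-extension* deletes an edge $vx$ and adds a vertex $w$ adjacent to $v$, $x$ and a third vertex $u$ of the same piece.
2. A *$K_4$-extension* deletes an edge $ab$ and adds two vertices adjacent to $a$, to $b$ and to each other.
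3. A *double addition* adds two edges, each inside a piece.

**Lemma 3.** Every system with M-connected pieces and an even number of edges is obtained by these operations from a system whose pieces are doubled edges.

*Proof:* See Appendix VII-A. ∎

The states we construct are not generic, so we must record which degeneracies they can avoid. A *test* is one of the following:

- a nonzero translation-invariant Hermitian form in the points of one piece;
- a nonzero complex polynomial in all points that is translation-invariant and homogeneous in each piece separately.

Whether a test vanishes depends only on the state.

**Definition 4.** A system is *good* if its edges have a partition $\mathcal T$ into pairs with the following property. For every finite set of tests, there is a state at which no test of the set vanishes and $\mathcal T$ is stable with a stress that has no zero entry.

**Lemma 4.** A system of doubled edges is good, and each of the three operations preserves goodness.

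*Proof:* See Appendix VII-B. ∎

### C. Assembling the Pieces

We use a theorem of Draisma, Eggleston, Pendavingh, Rau and Yuen [12, Theorem 1.3.1]. Let $L\subseteq\mathbb C^k$ be a linear subspace lying in no coordinate hyperplane. Then the maximal rank of the differential of $z\mapsto(\log|z_i|)_i$ on $L\cap(\mathbb C^*)^k$ depends only on the matroid of the coordinate functions on $L$. Since $d\arg z_i(v)=d\log|z_i|(-\mathrm iv)$, the same holds for $z\mapsto(\arg z_i)_i$.

*Proof of Theorem 1:* Lemma 2 and the bound $\lambda(\mathcal G)\le2n-4$ settle the Laman case and give the lower bound otherwise.

For the upper bound, take a minimizer in (1) and double its bridges. If $\rho(\mathcal G)$ is odd, add one more parallel edge. Let $\mathcal H_1,\dots,\mathcal H_k$ be the M-components of this multigraph. By Lemmas 3–4, their disjoint union is a good system, with a partition $\mathcal T$ into $\lceil\rho(\mathcal G)/2\rceil$ pairs.

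Restriction to the components defines a map $\Phi$ from shapes on $\mathcal V$ to states, and $\Phi$ preserves all angles between edges. Both manifolds have dimension $2n-4$, because $\sum_i(2n_i-3)=2n-3$. At a generic $p$, the angles have rank $2n-4$, so $\Phi$ is a local diffeomorphism there.

Choose an edge $a_ib_i$ in each $\mathcal H_i$. The shapes of the pieces have coordinates $s_{ij}=(p_j-p_{a_i})/(p_{b_i}-p_{a_i})$, where $j$ runs over the other vertices of $\mathcal H_i$. Define
$$L(s)=\{z\in\mathbb C^n: z_1=0,\ z_j-z_{a_i}=s_{ij}(z_{b_i}-z_{a_i})\text{ for all }i,j\}.$$
There is a nonzero polynomial $P$ such that $\dim L(s)$ and the matroid of the forms $z_j-z_l$ on $L(s)$ are constant on $\{P\ne0\}$.

Choose a generic $p$ with $P(s(p))\ne0$. The shapes with $s=s(p)$ form an open subset of the projective space of $L(s(p))$. As $\Phi$ is a local diffeomorphism at $p$, the $k-1$ relative rotations of the pieces are local coordinates on this subset. Therefore $\dim_{\mathbb R}L(s(p))=k+1$, and
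$$z\mapsto\big(\arg(z_{b_i}-z_{a_i})\big)_{i=1}^k\tag{3}$$
has maximal rank $k$ on $L(s(p))$. By [12], both statements hold for every $s$ with $P(s)\ne0$. Moreover, no form $z_j-z_l$ with $j\ne l$ vanishes identically on such an $L(s)$.

Clearing denominators turns $P$ into a test. So $\mathcal T$ is stable at some state with $P(s)\ne0$. Pick $z\in L(s)$ with distinct points at which (3) has rank $k$. A motion in $\ker d\Phi(z)$ is tangent to the projective space of $L(s)$ and preserves the relative rotations, so it is zero. Thus $\Phi$ is a local diffeomorphism at $z$.

The state $\Phi(z)$ differs from the stable state only by rotations of individual pieces. These shift the angles by constants and preserve stability. Hence $\mathcal T$ is stable at $z$. Discarding constant angles and merging repeated ones gives an EAIS of $\mathcal G$ that is stable at $z$ and has at most $\lceil\rho(\mathcal G)/2\rceil$ pairs. ∎

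## IV. Minimum GAISs

We now return to angles measured at vertices and to global uniqueness. Theorem 1 remains a lower bound, since $\mu\ge\lambda$.

### A. Wheels

The wheel $\mathcal W_k$, $k\ge3$, has hub $0$ and rim $1,\dots,k$, with rim indices taken cyclically. Put $a_j=\alpha_{j+1,j,0}$ and $\sigma_k=\pi/2-\pi/k$. The *regular wheel* has $p_0=0$ and $p_j=e^{2\pi\mathrm ij/k}$, so that every $a_j$ equals $\sigma_k$. The next lemma is a form of the Dmitriev–Dynkin inequality [8], [9] that assumes no convexity.

**Lemma 5.** If a configuration satisfies $a_j\in[\sigma_k,\sigma_k+\pi]$ for all $j$, then it has the shape of the regular wheel.

*Proof:* Put $p_0=0$ and $r_j=p_{j+1}/p_j$. Since $\arg(r_j-1)=\pi-a_j$, the hypothesis reads $\operatorname{Re}(e^{-\mathrm i\pi/k}r_j)\ge\cos(\pi/k)$. Let $\psi_j\in(-\pi/2,\pi/2)$ be the argument of $e^{-\mathrm i\pi/k}r_j$. As $\prod_j r_j=1$, the sum $\sum_j\psi_j$ is an odd multiple of $\pi$. By strict concavity of $\log\cos$,
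$$\cos^k\frac\pi k\le\prod_j\cos\psi_j\le\cos^k\Big(\frac1k\sum_j\psi_j\Big)\le\cos^k\frac\pi k.$$
Equality forces $|r_j|=1$ and a common value $\psi_j=\pm\pi/k$. The minus sign gives coincident points, so $r_j=e^{2\pi\mathrm i/k}$. ∎

Together with Corollary 1, this gives the following result.

**Theorem 2.** For $n=k+1\ge4$, one has $\mu(\mathcal W_k)=\lambda(\mathcal W_k)=n-1$.

**Remark 1.** The proof of [5, Theorem 7] asserts that every GAIS of every ISAR framework has at least $2n-4$ elements. That step identifies the tangent space of a level set with the kernel of the rigidity matrix, which can fail at singular points. The regular wheel is a counterexample. The theorem itself concerns Laman frameworks, where the bound holds by Lemma 2.

The bound also holds for almost all configurations of any graph. Indeed, the rank of $d\alpha_{\mathcal T}$ is locally constant almost everywhere, and there fewer than $2n-4$ angles leave a level set of positive dimension. Thus [5, Algorithm 1] is optimal almost everywhere, and its worst ratio to the optimum is exactly $(2n-4)/(n-1)$.

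We also need a local statement, whose proof uses only Lemma 1.

**Lemma 6.** Suppose that the triangles $(p_0,p_j,p_{j+1})$ are positively oriented, their angles $\tau_j$ at the hub sum to $2\pi$, and their angles $\pi-a_j-\tau_j$ at $p_{j+1}$ are all equal. Then the AIS of $a_1,\dots,a_k$ is stable at $p$, with a stress that has no zero entry.

*Proof:* By the law of sines, nearby shapes correspond to the solutions $(a,\tau)$ of $\sum_j\tau_j=2\pi$ and
$$F(a,\tau)=\sum_j\big(\log\sin a_j-\log\sin(a_j+\tau_j)\big)=0.\tag{4}$$
Here $\partial F/\partial a_j=\cot a_j-\cot(a_j+\tau_j)>0$, so we can solve for $a_k$. On $\sum_j\tau_j=2\pi$, the function $F$ is critical in $\tau$ at $p$ and has a positive definite Hessian. Therefore $-a_k$ has a nondegenerate minimum when $a_1,\dots,a_{k-1}$ are fixed. Lemma 1(ii) gives stability, with a stress proportional to $(\partial F/\partial a_j)_j$. ∎

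### B. A Characterization of Laman Graphs

**Theorem 3.** A rigid graph $\mathcal G$ with $n\ge4$ satisfies $\mu(\mathcal G)=2n-4$ if and only if it is a Laman graph.

*Proof:* See Appendix VII-C. ∎

### C. Computational Complexity

Related optimization problems for redundant rigidity are known to be hard [13]. For GAISs, the reduction must also ensure global uniqueness.

**Theorem 4.** For rigid graphs $\mathcal G$, deciding whether $\mu(\mathcal G)=n-1$ and deciding whether $\lambda(\mathcal G)=n-1$ are both NP-hard.

*Proof:* Deciding whether a connected cubic graph $\Gamma$ is Hamiltonian is NP-complete [14]. Replacing one vertex by a triangle if necessary, we may assume that its order $k$ is not divisible by $3$.

Add a hub $0$ to $\Gamma$. For each vertex $j$ of $\Gamma$, add vertices $y_j,z_j$ adjacent to $0$, to $j$ and to each other. Each of these gadgets is rigid and $\Gamma$ is connected, so the resulting graph $\mathcal G$ is rigid. It has $n=3k+1$ vertices.

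Suppose $\lambda(\mathcal G)=n-1$, so that $\mathcal G$ has a spanning circuit. Having minimum degree three, this circuit contains all $5k$ gadget edges. Its other $k$ edges lie in $\Gamma$ and contain a cycle, say of length $l$. This cycle and its gadgets have $3l+1$ vertices and $6l$ edges, so they are dependent. Hence $l=k$, and $\Gamma$ is Hamiltonian.

Conversely, let $1,\dots,k$ be a Hamiltonian cycle. Start with the regular wheel, and put $p_{y_j}=e^{-2\pi\mathrm i/3}p_j$ and $p_{z_j}=e^{2\pi\mathrm i/3}p_j$. The points are distinct because $3\nmid k$. Consider the $3k$ angles
$$\alpha_{0,y_j,z_j}=\alpha_{0,z_j,j}=\pi/6,\qquad\alpha_{j+1,j,y_j}=\sigma_k+\pi/6.$$
Let $q$ have the same angles, and write $\varphi_j=\alpha_{0,j,y_j}(q)$. Apply Lemma 5 to the mirror image of the points indexed by $0,j,y_j,z_j$. It gives $\varphi_j\in(\pi/6-\pi,\pi/6]$, and $\varphi_j=\pi/6$ only if the gadget has its original shape.

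It follows that $a_j(q)=\sigma_k+\pi/6-\varphi_j\in[\sigma_k,\sigma_k+\pi)$. By Lemma 5 again, $q_0,\dots,q_k$ form a regular wheel. Then every $\varphi_j$ equals $\pi/6$, and $q$ has the shape of $p$. Thus $\mu(\mathcal G)=n-1$. Since $n-1\le\lambda\le\mu$, both decision problems are equivalent to the Hamiltonicity of $\Gamma$. ∎

## V. Network Localization and Formation Control

Two anchors remove the freedom of similarities. By Theorem 2, a regular wheel with two anchors is therefore localizable from one angle per rim sensor. The next result shows that saving angles increases the sensitivity to measurement errors but still permits exponential stabilization.

**Theorem 5.** Let $\mathcal T$ be stable at $p$.

(i) For $q$ near $p$ and agreeing with $p$ at two anchors, $\|q-p\|\le C\|\alpha_{\mathcal T}(q)-\alpha_{\mathcal T}(p)\|^{1/2}$ for a constant $C$. If $|\mathcal T|<2n-4$, the exponent cannot be increased.

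(ii) For large $\kappa$ in (2), every solution of $\dot q=-\nabla\Psi(q)$ starting sufficiently near $p$ converges exponentially to a configuration with the shape of $p$.

*Proof:* (i) The anchored configurations form a chart of the shape manifold. By Lemma 1, $c\|q-p\|^2\le\Psi(q)\le c'\|\alpha_{\mathcal T}(q)-\alpha_{\mathcal T}(p)\|$ near $p$, for positive constants $c,c'$. If $|\mathcal T|<2n-4$, the kernel of $d\alpha_{\mathcal T}$ is nonzero, and along it the angles change by $O(\|q-p\|^2)$.

(ii) The energy is a function of the shape with a nondegenerate minimum of value zero. Hence $c\Psi\le\|\nabla\Psi\|^2\le c'\Psi$ near $p$. So $\Psi$ and the speed decay exponentially, and the trajectory has length $O(\Psi(q(0))^{1/2})$. It therefore stays near $p$ and converges to a zero of $\Psi$. ∎

**Remark 2.** For an AIS, each agent evaluates its part of $\nabla\Psi$ from relative positions within the triples containing it. The saving is in the number of constraints that specify the formation; the controller does not use angle measurements alone.

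## VI. Conclusion

Edges beyond a Laman subgraph can replace angle measurements in specially designed configurations. For local determination by angles between arbitrary edges, the exact saving is given by the smallest redundantly rigid spanning multigraph. For GAISs, we obtained the same lower bound, its attainment on wheels, the graphs with no saving, and NP-hardness.

We have not determined $\mu(\mathcal G)$ for every graph. The construction behind Theorem 1 may pair disjoint edges and gives only local uniqueness. Whether $\mu(\mathcal G)=\lambda(\mathcal G)$ always holds remains open.

## VII. Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 3

The argument adapts the admissible splittings of Berg and Jordán [15] and the ear decompositions used in [10]. In a circuit, write $i(S)$ for the number of edges inside $S$. A proper vertex set $S$ with $|S|\ge2$ is *tight* if $i(S)=2|S|-3$. A *node* is a vertex of degree three.

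**Lemma 7.** Let $X$ be a tight set of a simple circuit $\mathcal C$. Then $\mathcal C$ is obtained from $\mathcal C[X]$ plus one edge inside $X$, possibly a parallel one, by 1-extensions and $K_4$-extensions that delete no edge of $\mathcal C[X]$.

*Proof:* Let $V$ be the vertex set and $Y=V\setminus X$. Exactly $2|Y|+1$ edges meet $Y$. The nodes in $Y$ induce a forest. Otherwise, deleting a cycle of nodes would leave a proper set $S\supseteq X$ with $i(S)\ge2|S|-2$.

Suppose first that $Y$ consists of nodes. Then $i(Y)=|Y|-1$, so $Y$ induces a tree. If $|Y|=1$, one inverse 1-extension finishes the proof. Otherwise, take a leaf $w$ with neighbors $b\in Y$ and $a,c\in X$. If $b$ is adjacent to both $a$ and $c$, then $Y=\{w,b\}$, and an inverse $K_4$-extension finishes the proof. If, say, $b$ is not adjacent to $a$, delete $w$ and add $ab$. This leaves a smaller tree of vertices with three distinct neighbors each, and we repeat.

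Now suppose that $Y$ contains a non-node. It suffices to find an inverse operation that deletes only nodes of $Y$ and yields a circuit. In that circuit $X$ is still proper, so it gains no edge, and induction applies.

Choose a maximal tight set $X'\supseteq X$ whose complement $Y'$ contains a non-node. Call the non-nodes of $Y'$ *heavy*. Since $2|Y'|+1$ edges meet $Y'$, we have $|Y'|\ge2$. The degrees in $Y'$ sum to $2|Y'|+1+i(Y')\le4|Y'|-2$, so $Y'$ contains a node. Choose a node $w\in Y'$ adjacent to at most one node of $Y'$. By maximality of $X'$, it has at most one neighbor in $X'$.

Let $a,b,c$ be the neighbors of $w$. Deleting $w$ and adding $ab$ gives a circuit unless some tight set $S_{ab}$ contains $a,b$ and avoids $c,w$. We may thus assume that $S_{ab},S_{bc},S_{ca}$ all exist.

Counting edges gives the following standard facts for tight sets avoiding $w$. If two of them share at least two vertices, their union is tight and spans no additional edge. The same holds for three that meet pairwise in three distinct single vertices. A tight set containing $a,b,c$ equals $V\setminus\{w\}$. Consequently, every edge of $\mathcal C-w$ lies inside one of $S_{ab},S_{bc},S_{ca}$. Moreover:

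(∗) If the neighbor omitted by one of these three sets is heavy, that set contains no edge of $\mathcal C[X']$.

Otherwise, its union with $X'$ would be a larger tight set that still omits a heavy vertex.

*Case 1:* No neighbor of $w$ is a node of $Y'$. We may assume that $a,b$ are heavy. By (∗), all edges of $\mathcal C[X']$ lie in $S_{ab}$, so $X'\subseteq S_{ab}$. Then $c\notin X'$, so $c$ is heavy, contradicting (∗).

*Case 2:* The neighbor $b$ is a node of $Y'$. We may assume that $a$ is heavy. If $|S_{ab}\cap S_{bc}|\ge2$, these two sets cover all edges of $\mathcal C-w$. Then $X'\subseteq S_{ab}$ and $c$ is heavy, again contradicting (∗).

So $S_{ab}\cap S_{bc}=\{b\}$. In a tight set of size at least three, every vertex has at least two neighbors inside the set. As $b$ has degree two in $\mathcal C-w$, both sets are single edges, and $b$ is adjacent to $a$ and $c$. Delete $w,b$ and add $ac$. The result is a circuit. Indeed, a tight set $S\subsetneq V\setminus\{w,b\}$ containing $a,c$ would make $S\cup\{w,b\}$ a proper dependent set of $\mathcal C$. ∎

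We next prove Lemma 3.

*Proof:* Let $\mathcal H$ be M-connected and not a circuit. Given a circuit in $\mathcal H$, let $\mathcal H_0$ be a maximal proper M-connected subgraph containing it. Let $F$ and $Y$ be the edges and vertices outside $\mathcal H_0$.

Some circuit $\mathcal C$ contains edges of both $F$ and $\mathcal H_0$. By maximality, every such circuit contains $F$. In particular, $F$ is independent, so every circuit meeting $F$ contains $F$. The ranks of $\mathcal H$ and $\mathcal H_0$ therefore differ by $|F|-1$. Both are rigid, whence $|F|=2|Y|+1$.

If $Y$ is empty, $F$ is one edge. Otherwise, let $X$ consist of the vertices of $\mathcal C$ outside $Y$. Then $\mathcal C$ has $2|X|-3$ edges in $\mathcal H_0$, so $X$ is tight and Lemma 7 applies. In both cases, $\mathcal H$ arises from $\mathcal H_0+g$, for one edge $g$, by extensions that preserve $\mathcal H_0$.

Now use induction on the number of edges of the system, noting that extensions preserve its parity. A piece that is a simple circuit reduces to a doubled edge by Lemma 7, with $X$ the ends of an edge.

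If a piece $\mathcal H$ is not a circuit, reduce it to $\mathcal H_0+g$. Without $g$, the system has an odd number of edges, so one of its pieces $\mathcal H'$ is not a circuit. Reduce that piece to $\mathcal H_0'+g'$. If $\mathcal H'=\mathcal H_0$, choose $\mathcal H_0'$ to contain a circuit through both ends of $g$, so that $g$ is unaffected. Deleting $g$ and $g'$ undoes a double addition and leaves a smaller system of the required kind. ∎

### B. Proof of Lemma 4

We begin with the smallest simple circuit.

**Lemma 8.** The system with the single piece $K_4$ is good.

*Proof:* View $K_4$ as $\mathcal W_3$. The angles $a_1,a_2,a_3$ partition its edges into pairs. Every positively oriented triangle $p_1p_2p_3$ has an interior Brocard point $p_0=0$ for which the three angles $\angle p_0p_{j+1}p_j$ have a common value $\gamma$. Lemma 6 applies to all these configurations. They form a connected real-analytic family, so it suffices to show that no test vanishes on the whole family.

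Let $x_j=|p_{j+1}-p_j|^2$ and $S=x_1x_2+x_2x_3+x_3x_1$, and let $\Delta$ be the area of the triangle. The classical formula $\sin\gamma=2\Delta/\sqrt S$ [16] and the law of sines give
$$|p_j|^2=\frac{x_j^2x_{j-1}}{S},\qquad\operatorname{Im}(\bar p_jp_{j+1})=\frac{2\Delta\,x_jx_{j+1}}{S}.$$
These six forms and $x_1,x_2,x_3$ are a basis of the translation-invariant Hermitian forms. After multiplication by $S$, they become $x_j^2x_{j-1}$, $2\Delta x_jx_{j+1}$ and $x_jS$.

These nine functions are linearly independent. First, $\Delta$ is not a rational function of the $x_j$, because $\Delta^2$ is a quadratic form of rank three. So the terms with $\Delta$ separate from the others. Second, among the six polynomials, the monomial $x_j^2x_{j+1}$ occurs only in $x_jS$. This handles Hermitian tests.

The ratios $\zeta_j=(p_{j+1}-p_j)/p_{j+1}$ have a common argument and moduli $\sqrt S/x_{j+1}$. Hence $(\zeta_1/\zeta_2,\zeta_1/\zeta_3)=(x_3/x_2,x_1/x_2)$ fills an open subset of $\mathbb R^2$, which lies in no complex algebraic curve. If a polynomial test vanished on the family, the shapes would lie in such a curve, and so would their images under this rational map. ∎

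We next prove Lemma 4.

*Proof:* **Doubled edges.** Let the pieces be $\{e_i,e_i'\}$ for $i=1,\dots,k$. Pair $e_i'$ with $e_{i+1}$ cyclically. The angles $\theta_{e_{i+1}}-\theta_{e_i}$ sum to zero, and their differentials have trivial common kernel. So the pairing is stable at every state, with all stresses equal to $1$. No test vanishes at any state.

**Double addition.** Pair the two new edges, and add a small nonzero multiple of their angle to (2). The nondegenerate minimum persists nearby. Lemma 1(ii) gives a stress with no zero entry, and the tests stay nonzero by continuity.

**$K_4$-extension.** The new system arises by gluing $K_4$ to the old system along $ab$ and deleting both copies of $ab$. Its states form an open subset of the product of the old states and the shapes of $K_4$.

Let $t_1=\{ab,f_1\}$ and $t_2=\{ab,f_2\}$ be the pairs containing $ab$ in the two factors, with $\alpha_{t_i}=\theta_{f_i}-\theta_{ab}$. Replace them by $\{f_1,f_2\}$, whose angle is $\alpha_{t_1}-\alpha_{t_2}$.

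Take stable states of both factors with nowhere zero stresses. A stress may be scaled by a positive number, and reflecting $K_4$ changes the sign of its stress. So we can arrange $\omega_{t_2}=-\omega_{t_1}$. Give the new pair the stress $\omega_{t_1}$. The new function $\omega^\top\alpha_{\mathcal T}$ is then the sum of those of the factors.

A motion preserving the new angles to first order also preserves each $\alpha_{t_i}$. This is because $\sum_t\omega_td\alpha_t=0$ in each factor and $\omega_{t_i}\ne0$. The new kernel is therefore the product of the old kernels, and stability follows.

To avoid given tests, first add the tests $|p_i-p_j|^2$, which ensure distinct points. For each test, choose a shape of $K_4$ with which it is not identically zero. Substituting that shape yields a test of the old system. Choose the old stable state to avoid all these tests. With that state fixed, each given test becomes, up to a nonvanishing factor, a test on $K_4$ or a nonzero constant. By Lemma 8, we can avoid these tests and their mirror images.

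**1-extension.** Let $t=\{e,f\}$ be the pair containing the deleted edge $e=(v,x)$. Replace it by the two pairs $\{uw,f\}$ and $\{wv,wx\}$.

Normalize the old state $q$ so that $p_v=-1$ and $p_x=1$. Write $p_u=a-\mathrm ih$, where $a$ and $h$ are functions of $q$. Both are values of Hermitian tests. Thus we may choose a stable state $q_0$ with nowhere zero stress, $a(q_0)\ne0$ and $h_0=h(q_0)\ne0$. Let $\Psi=U\circ\alpha_{\mathcal T}$ be its energy (2).

For small $\varepsilon>0$, put $p_w=s/\varepsilon+\mathrm iy$ with real $s\ne0$. Up to an additive constant, the two new angles are
$$\alpha_t'=\alpha_t+\arctan\frac{\varepsilon(y+h)}{s-\varepsilon a},\qquad
\beta=\arg\frac{p_w-1}{p_w+1}=\arctan\frac{2\varepsilon^2y}{s^2+\varepsilon^2(y^2-1)}.$$
Restrict to the level set $\tan\beta=2\varepsilon^2h_0$. There $p_w$ moves on a large circle through $\pm1$. For $s$ near $\pm1$, this circle has a smooth branch $y=h_0s^2+O(\varepsilon^2)$, on which $\partial\beta/\partial y\ne0$. Substituting $\alpha_t'$ for $\alpha_t$ in $U$ gives the energy
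$$\Psi_\varepsilon(q,s)=\Psi(q)+\varepsilon R(q,s,\varepsilon),\qquad R(q_0,s,0)=\omega_th_0\Big(s+\frac1s\Big),\tag{5}$$
where $R$ is smooth, also at $\varepsilon=0$. The function $R(q_0,\cdot,0)$ has a nondegenerate local minimum at $s_0=\operatorname{sign}(\omega_th_0)$.

Consider the equations $\nabla_q\Psi_\varepsilon=0$ and $\partial_sR=0$. They hold at $(q_0,s_0)$ when $\varepsilon=0$, and their Jacobian there is block triangular and invertible. By the implicit function theorem, $\Psi_\varepsilon$ has a critical point tending to $(q_0,s_0)$. Its Hessian is
$$\begin{pmatrix}\nabla^2\Psi(q_0)+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&2\varepsilon|\omega_th_0|+O(\varepsilon^2)\end{pmatrix},$$
which is positive definite for small $\varepsilon$.

By Lemma 1(ii), the new pairing is stable. The inherited stresses are close to their old nonzero values. The multiplier $\nu$ of $\beta$ satisfies $\partial_tU\,\partial_y\alpha_t'+\nu\,\partial_y\beta=0$. Since $\partial_y\alpha_t'\ne0$, it is nonzero too.

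It remains to avoid given tests. For each of them, we require finitely many old tests to be nonzero at $q_0$ and then take $\varepsilon$ small. Note that $|\operatorname{Re}p_w|\to\infty$ and $y-h\to0$. Tests that do not involve $w$ are old tests. For a polynomial test, expand in powers of $p_w-(p_v+p_x)/2$ and require the leading coefficient to be nonzero at $q_0$.

For a Hermitian test $Q$ on the piece containing $w$, put $d=(p_x-p_v)/2$ and $W=p_w+p_u-p_v-p_x$. Write
$$Q=c|W|^2+\operatorname{Re}(W\bar\ell)+Q_0,$$
where $\ell$ is a linear form and $Q_0$ a Hermitian form in the old points, both translation-invariant. In our normalization, $d=1$ and $\operatorname{Im}W=y-h$.

If $c\ne0$, then $|Q|\to\infty$. The same holds if $c=0$ and the form $\operatorname{Re}(d\bar\ell)$ is nonzero, provided that we require it to be nonzero at $q_0$. Otherwise $\ell=\mathrm ic'd$ with $c'$ real, and $Q=c'(y-h)+Q_0$. If $Q_0$ is a nonzero form, require $Q_0(q_0)\ne0$.

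In the remaining case, we must show that $y\ne h$. Criticality in $s$ means that the line through $p_u$ and $p_w$ is tangent to the circle at $p_w$. If the center of the circle is $\mathrm i\eta$, tangency reads
$$a\,s/\varepsilon-hy+\eta(h-y)=1.$$
So $y=h$ would imply $as/\varepsilon=1+h^2$. This is impossible for small $\varepsilon$, because $a(q_0)\ne0$. ∎

### C. Proof of Theorem 3

*Proof:* Sufficiency follows from Theorem 1. For necessity, it is enough to prove $\mu(\mathcal G)\le2n-5$ when $\mathcal G$ is rigid with $2n-2$ edges.

Such a graph arises from $K_4$ by additions of degree-two vertices and 1-extensions, through graphs of the same kind [17]. We recall the argument. The graph has one circuit, and hence at most one $K_4$. If $n>4$, counting degrees outside this $K_4$ gives a vertex $w$ of degree two or three that lies in no $K_4$. A vertex of degree two is deleted.

For degree three, if $\mathcal G-w$ is rigid, join two nonadjacent neighbors of $w$. If it is not, some edge between neighbors of $w$ raises its rank, since otherwise $\mathcal G$ would have rank at most $2n-4$. Add that edge.

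Call $\mathcal T$ *proper* at $p$ if $\alpha_{\mathcal T}(q^m)\to\alpha_{\mathcal T}(p)$ implies that the shapes of $q^m$ converge to that of $p$. A proper set fixes $p$ globally. We show by induction that $\mathcal G$ has an AIS of size $2n-5$ that is stable and proper at a configuration with no three collinear points.

**The graph $K_4$.** Take the regular wheel and $a_1,a_2,a_3$, which are stable by Lemma 6. If $a_j(q^m)\to\pi/6$, the three triangles are eventually positively oriented. Their hub angles then sum to $2\pi$, and (4) holds. Every limit point of $\tau$ satisfies $\prod_j\sin(\pi/6+\tau_j)=1/8$. Strict concavity of $\log\sin$ forces $\tau_j=2\pi/3$, which proves properness.

**A degree-two vertex.** Place the new vertex off all lines through two old points. At each of its neighbors, add the angle between the new edge and an old edge. These two angles determine the new point as the intersection of two transversal rays. Properness is preserved, and so is stability, by Lemma 1(ii).

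**A 1-extension.** Let $vx$ be deleted and $w$ be joined to $v,x,u$. Place $p_w$ in the open segment from $p_v$ to $p_x$, off all other lines through two old points. Replace $vx$ by $vw$ in the angles at $v$, and by $xw$ in the angles at $x$. Add the angles $\beta_1=\alpha_{vwx}$ and $\beta_2=\alpha_{vwu}$. The result is an AIS with two more elements.

Since $p_u$ is off the line through $p_v$ and $p_x$, the angles $\beta_1,\beta_2$ are local coordinates for $p_w$. On $\beta_1=\pi$, the modified angles equal the old ones. Lemma 1(ii) gives stability.

If the new angles of a sequence converge to their values at $p$, then $\beta_1\to\pi$. So the other two angles of the triangle $vwx$ tend to zero, and the old angles converge. After normalization, the old points converge. Every limit point of the new vertex lies on the segment, and $\beta_2$ determines it uniquely. Thus the new set is proper.

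Finally, we remove the one collinear triple. Let $\Psi$ be the energy (2) of the new set, and choose a small closed coordinate ball $B$ around $p$ on which its Hessian is positive definite. For small $\delta\ne0$, the function $\Psi+\delta\beta_1$ has a unique minimizer $p^\delta$ in $B$, and this minimum is nondegenerate. Moreover,
$$\frac{d}{d\delta}\beta_1(p^\delta)\Big|_{\delta=0}=-\nabla\beta_1^\top(\nabla^2\Psi)^{-1}\nabla\beta_1<0.$$
Hence no three points of $p^\delta$ are collinear, and the set is stable there by Lemma 1(ii).

By properness at $p$, all shapes whose angles lie in some fixed neighborhood of $\alpha_{\mathcal T}(p)$ belong to $B$. For small $\delta$, a sequence whose angles tend to $\alpha_{\mathcal T}(p^\delta)$ therefore lies eventually in $B$. Each of its limit points minimizes $\Psi+\delta\beta_1$ and so equals $p^\delta$. The set is proper at $p^\delta$, which completes the induction. ∎

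## References

[1] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[2] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

[3] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize multiagent formations in 2-D," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam, and D. Urizar, "Angular constraints on planar frameworks," arXiv:2403.16145, 2024.

[5] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, May 2025.

[6] J. Huang, G. Jing, K. Zhao, and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764, 2026.

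[7] A. Borisov, M. Dickinson, and S. Hastings, "A congruence problem for polyhedra," *Amer. Math. Monthly*, vol. 117, 2010; arXiv:0811.4197.

[8] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[9] Á. Besenyei, "The Brocard angle and a geometrical gem from Dmitriev and Dynkin," *Amer. Math. Monthly*, vol. 122, 2015.

[10] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[11] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, 1996.

[12] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143, 2023.

[13] A. García and J. Tejel, "Augmenting the rigidity of a graph in $\mathbb R^2$," *Algorithmica*, vol. 59, 2011.

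[14] M. R. Garey, D. S. Johnson, and R. E. Tarjan, "The planar Hamiltonian circuit problem is NP-complete," *SIAM J. Comput.*, vol. 5, 1976.

[15] A. R. Berg and T. Jordán, "A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid," *J. Combin. Theory Ser. B*, vol. 88, 2003.

[16] R. A. Johnson, *Modern Geometry*. Houghton Mifflin, 1929.

[17] R. Haas et al., "Planar minimally rigid graphs and pseudo-triangulations," *Comput. Geom.*, vol. 31, 2005.
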